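# On the number of criteria and regularization of a lexicographic integer problem with absolute values of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lexicographic minimization of absolute values of linear forms over a finite set $X\subset\mathbf Z^n$ is studied. For $n\ge4$, the set of lexicographic optima can always be defined on the same $X$ by $n(n-1)/2$ criteria of the same kind, and this number is the best possible. Exact values are also found for $n=2,3$ and for heterogeneous criteria in at least three variables, any number of them Boolean. A stable problem with the same feasible and optimal sets exists exactly when one criterion suffices, and recognizing this case is NP-hard. On the other hand, every lexicographic set is the projection of the optimal set of a stable scalar problem with $O(n\log n)$ additional Boolean variables.

**Keywords:** lexicographic integer optimization, absolute values of linear functions, equivalent problems, number of criteria, stability, regularization.

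## 1. Introduction

A multicriteria model is usually only one of many descriptions of its optimal set. If the model has many criteria, or is sensitive to errors in the data, it is natural to look for a better description. For linear criteria $C_1x,\dots,C_mx$ on a finite set this is easy: for small $\varepsilon>0$, the minimizers of the single linear function $\sum_i\varepsilon^iC_ix$ are exactly the lexicographic optima. Such convolutions have been studied extensively (see, e.g., Sherali, 1982; Emelichev and Kravtsov, 1995). So has regularization, the replacement of an unstable vector integer linear problem by a stable one (see, e.g., Emelichev and Podkopaev, 2001; Emelichev et al., 2002).

Emelichev, Gurevsky and Kuzmin (2010) characterized five types of stability for the lexicographic problem with criteria $|C_ix|$. This class is not closed under convolution, since a weighted sum of absolute values is in general not the absolute value of a linear function. This raises a question that does not seem to have been asked. *How many criteria of this kind does a lexicographic set need, and can it be defined by a stable problem?*

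For $n\ge4$ variables we show that the worst-case number is exactly $\binom n2$. It decreases by exactly one for each variable restricted to $\pm1$ (Theorem 1). Only sets definable by one criterion come from stable problems (Theorem 2). It is NP-hard to distinguish them from sets that need almost $\binom n2$ criteria (Theorem 3). Additional Boolean variables make regularization always possible. The direct method takes one sign variable per criterion, hence quadratically many, but $O(n\log n)$ variables suffice (Theorem 4).

The closest earlier results use linear dependence of polynomials to delete redundant conditions. In this way Jansen and Pieterse (2016) reduce quadratic equations in $n$ Boolean unknowns to $n^2+1$ of them. Han et al. (2017) show that an irredundant family of measurements $|C_ix|$ determining every real vector up to sign has at most $n(n+1)/2$ members, and that this length occurs. The same device gives the estimate $n(n+1)/2$ for our question, and we use it in Lemma 1. However, we allow the criteria to be replaced by arbitrary new ones. The lower bound must therefore hold against every reformulation, and the exact upper bound requires constructing a new criterion (Lemma 2).

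## 2. Basic definitions and notations

Put $N_m=\{1,\dots,m\}$, let $e_j$ be the $j$-th unit column, and write $\|x\|_1=\sum_j|x_j|$. Let $n\ge2$, $X\subset\mathbf Z^n$ and $1<|X|<\infty$. For a real matrix $C$ with rows $C_1,\dots,C_m$ consider the problem

$$Z^m(C):\quad \operatorname{lex\,min}\{f(x,C):x\in X\},\qquad f(x,C)=(|C_1x|,\dots,|C_mx|).$$

Its *lexicographic set* is $L^m(C)=L^m_m(C)$, where

$$L_0^m(C)=X,\qquad L_i^m(C)=\operatorname{Arg\,min}\{|C_ix|:x\in L^m_{i-1}(C)\},\quad i\in N_m.$$

Every criterion is constant on $L^m(C)$.

Two such problems on the same $X$ are *equivalent* if their lexicographic sets coincide. We study the quantity

$$\mu(X,C)=\min\{k\ge1:\ L^k(C')=L^m(C)\text{ for some real }k\times n\text{ matrix }C'\}.$$

The problem is *stable* if $L^m(C+C')\subseteq L^m(C)$ for all $C'$ of sufficiently small norm. We call it *regularizable* if it is equivalent to a stable problem. The two matrices need not be close. Theorem 1 of Emelichev, Gurevsky and Kuzmin (2010) states that stability is equivalent to

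$$\forall x\in L_1^m(C)\ \ \exists p\in\mathbf R\quad(px\in L^m(C)).\tag{1}$$

In particular, every scalar problem ($m=1$) is stable.

We will use the usual *aggregation* of equations. Given finitely many linear forms and a finite set, a generic linear combination of the forms vanishes only at those points of the set where all of them vanish.

## 3. The number of criteria

**Lemma 1.** *Let $X\subset\{\pm1\}^t\times\mathbf Z^{n-t}$, $0\le t\le n$. Put $S=L^m(C)$, $V=\operatorname{span}S$ and $r=\dim V$. There are linear forms $g_1,\dots,g_k$ on $V$, $k\ge0$, such that:*

(i) *$S$ is the lexicographic set of $(|g_1|,\dots,|g_k|)$ on $X\cap V$, and*
$$S=\{x\in X\cap V:\ |g_i(x)|=1,\ i\in N_k\};$$

(ii) *the squares $g_i^2$ are linearly independent, and $k\le\binom r2+1$;*

(iii) *the first $t'$ forms have absolute value $1$ throughout $X\cap V$, for some nonnegative $t'$ with $t-(n-r)\le t'\le t$.*

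*Moreover,*
$$\mu(X,C)\le\max\{1,k-t'\}.\tag{2}$$

*Proof.* The lexicographic set does not change if we restrict the problem to $X\cap V$ and put the constant criteria $|x_1|,\dots,|x_t|$ first. Delete the forms that vanish on $S$, and hence on $V$. Scale the others to have absolute value $1$ on $S$.

Next delete every form whose square on $V$ is a linear combination of the preceding squares. Two points tied by the preceding criteria are also tied by this one, so the lexicographic order is preserved. This gives (i) and the independence in (ii).

In a basis of $V$ chosen from $S$, the matrix of each $g_i^2$ has unit diagonal. Symmetric matrices with constant diagonal form a space of dimension at most $\binom r2+1$, which proves (ii).

The forms $x_1,\dots,x_t$ have rank at least $t-(n-r)$ on $V$. Independent forms have independent squares, so at least that many of them survive. This proves (iii).

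By aggregation, choose a form $a$ that vanishes on $V$ and nowhere on $X\setminus V$. If $k=t'$, then $S=X\cap V$ is defined by the criterion $|a|$. Otherwise extend the forms $g_i$ to $\mathbf R^n$ and use the criteria
$$|g_{t'+1}+Ka|,\ |g_{t'+2}|,\ \dots,\ |g_k|.$$
For large $K$, the first of them exceeds $1$ on $X\setminus V$. Hence they define $S$, and (2) follows. ■

Let $Q=\{\pm1\}^n$ be the set of sign rows. Let $E$ be the space of restrictions of quadratic forms to $Q$. The functions $1$ and $b_ib_j$, $i<j$, form a basis of $E$, so
$$\dim E=M:=\binom n2+1.$$
For $B\subseteq Q$, let $E(B)$ be the subspace of functions vanishing on $B$. For $x\in\mathbf R^n$, define $\varphi_x\in E$ by
$$\varphi_x(b)=(bx)^2-1.$$
This function takes a positive value if and only if $\|x\|_1>1$.

The next lemma will allow us to replace two criteria by one.

**Lemma 2.** *Let $n\ge4$, $\|x\|_1>1$ and $\|y\|_1>1$. If $\varphi_x,\varphi_y$ form a basis of $E(B)$ for some $B\subseteq Q$, then there is $c\in Q$ with $|cx|>1$ and $|cy|>1$.*

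*Proof.* First, $B$ spans $\mathbf R^n$. Otherwise $ba=0$ on $B$ for some vector $a$ with a nonzero coordinate $a_p$. The $n-1\ge3$ functions $b_k(ba)$, $k\ne p$, then belong to $E(B)$. They are independent, because $b_kb_p$ occurs only in the $k$-th of them. This contradicts $\dim E(B)=2$.

We have $|bx|=|by|=1$ on $B$ and $\varphi_x\ne\varphi_y$. Hence $x$ and $y$ are linearly independent.

Assume that the required $c$ does not exist. We prove the following claim.

*Claim. If $x_jy_j>0$, then $x,y,e_j$ are linearly independent and $x+y=\pm e_j\pm e_k$ for some $k\ne j$.*

Put $z=(\operatorname{sign}x_j)e_j$. No sign row $b$ has $(bx,by,bz)=(1,1,-1)$, since reversing $b_j$ would give a row $c$ with $cx=1+2|x_j|$ and $cy=1+2|y_j|$. Thus, for $b\in B$, the triple $(bx,by,bz)$ is, up to a common sign, one of

$$(1,1,1),\qquad(1,-1,1),\qquad(1,-1,-1).\tag{3}$$

Suppose that $z=\alpha x+\beta y$. The pairs $(bx,by)$, $b\in B$, span $\mathbf R^2$, so $|\alpha+\beta|=|\alpha-\beta|=1$. Then $z=\pm x$ or $z=\pm y$, contrary to the assumptions on the norms. Hence $x,y,z$ are independent. Since $B$ spans $\mathbf R^n$, all three triples (3) occur up to sign.

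Put $w=x+y-z$. By (3), $\varphi_w\in E(B)$, say $\varphi_w=\alpha\varphi_x+\beta\varphi_y$. The symmetric matrix
$$D=ww^T-\alpha xx^T-\beta yy^T-(1-\alpha-\beta)zz^T$$
satisfies $bDb^T=0$ for all $b\in Q$. It is therefore diagonal with zero trace. It is nonzero, because $x,y,z$ are independent and only $ww^T$ contributes mixed products of them. So $D$ has a nonzero diagonal entry in some position $k\ne j$. Its $k$-th column shows that
$$e_k=px+qy+sz$$
for some real $p,q,s$. From (3) we get
$$|p+q+s|=|p-q+s|=|p-q-s|=1,$$
and hence $(p-q)s=0$. If $s=0$, then $e_k=\pm x$ or $e_k=\pm y$, which is impossible. Thus $p=q$ and $|s|=|2p+s|=1$. As $e_k\ne\pm z$, we have $p\ne0$, so $p=-s$ and $e_k=\pm w$. The claim is proved.

The supports of $x$ and $y$ intersect, since otherwise some $c\in Q$ has $cx=\|x\|_1$ and $cy=\|y\|_1$. Replacing $y$ by $-y$ if necessary, take $j$ with $x_jy_j>0$, and take $k$ as in the claim. By the independence of $x,y,e_j$, there is $l\notin\{j,k\}$ with $x_l=-y_l\ne0$. Applying the claim also to $x,-y,l$, we obtain
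$$x+y=\pm e_j\pm e_k,\qquad x-y=\pm e_l\pm e_i,\qquad i\ne l.$$

*Case 1:* $i\in\{j,k\}$. Then one of $x,y$ has exactly two nonzero coordinates, both $\pm\frac12$. Its norm is $1$, a contradiction.

*Case 2:* $i\notin\{j,k\}$. Then $x$ has exactly four nonzero coordinates, all $\pm\frac12$. The equality $|bx|=1$ forces $b_ib_jb_kb_l$ to have a constant value $\eta$ on $B$. The three independent functions
$$b_ib_j-\eta b_kb_l,\qquad b_ib_k-\eta b_jb_l,\qquad b_ib_l-\eta b_jb_k$$
belong to $E(B)$, again a contradiction. ■

**Theorem 1.** *Let $n\ge4$ and $0\le t\le n$. For every problem $Z^m(C)$ with $X\subset\{\pm1\}^t\times\mathbf Z^{n-t}$,*
$$\mu(X,C)\le\binom n2-t.$$
*Equality holds for $X=\{\pm1\}^t\times\{\pm1,\pm3\}^{n-t}$ and a suitable integer matrix $C$.*

*Proof. Upper bound.* We use the notation of Lemma 1. Note that $\binom n2-t\ge1$.

*Case 1:* $r<n$. If $r=0$, then $k=0$ and $\mu=1$. If $1\le r\le n-1$, then
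$$k-t'\le\binom r2+1+(n-r)-t\le\binom{n-1}2+2-t\le\binom n2-t,$$
and (2) applies.

*Case 2:* $r=n$ and $k<M$. Then $t'=t$, and (2) applies again.

*Case 3:* $r=n$ and $k=M$. Again $t'=t$. Take coordinates in a basis chosen from $S$. Then $g_i(x)=b^ix$ with $b^i\in Q$. By Lemma 1(ii), the evaluations at $b^1,\dots,b^M$ form a basis of the dual space of $E$. Therefore $\varphi_s=0$ identically for $s\in S$, and $\dim E(B)=2$ for $B=\{b^1,\dots,b^{M-2}\}$.

The set that remains after the first $M-2$ criteria is
$$Y=\{x\in X:\varphi_x\in E(B)\}.$$
We show that some $c\in Q$ satisfies
$$|cz|>1\quad\text{for all }z\in Y\setminus S.\tag{4}$$
We may assume that $Y\ne S$. For $z\in Y\setminus S$, the pair $(\varphi_z(b^{M-1}),\varphi_z(b^M))$ is nonzero, and its first nonzero entry is positive. So for small $\varepsilon>0$, the functional $\varphi\mapsto\varphi(b^{M-1})+\varepsilon\varphi(b^M)$ is positive on all these finitely many $\varphi_z$.

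They thus lie in an open half-plane of $E(B)$. Hence there are $x,y\in Y\setminus S$ such that every $\varphi_z$, $z\in Y\setminus S$, is a nonzero nonnegative combination of $\varphi_x$ and $\varphi_y$. If these two functions are proportional, both are positive at $b^{M-1}$ or both are positive at $b^M$. Otherwise Lemma 2 gives a row at which both are positive. This proves (4).

Since $|cs|=1$ on $S$, the criterion $|cx|$ can replace the last two criteria. The first $t\le n\le M-2$ criteria are constant on $X$ and can be omitted. There remain $M-1-t=\binom n2-t$ criteria.

*Lower bound.* Introduce the linear coordinates
$$\xi_1=\tfrac12(x_2+x_3-x_1),\qquad \xi_j=x_j-\xi_1\quad(2\le j\le n).$$
Take as criteria, in any order, the absolute values of the forms
$$h_{ij}=\xi_i+\xi_j,\qquad 1\le i<j\le n.$$
In the original coordinates,
$$h_{1j}=x_j,\qquad h_{ij}=x_i+x_j+x_1-x_2-x_3\quad(2\le i<j),$$
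and in particular $h_{23}=x_1$. All these forms take odd values on the set $X$ in the statement, so $|h_{ij}|\ge1$ there.

For $I\subset N_n$ with $|I|\le2$, let $x^I$ be the point with $\xi_i=-\frac32$ for $i\in I$ and $\xi_i=\frac12$ otherwise. Then
$$h_{ij}(x^I)=1-2\,|I\cap\{i,j\}|.\tag{5}$$
For $|I|\le1$ all these values are $\pm1$, so $x^I$ is feasible and optimal. At $x^{\{i,j\}}$ the form $h_{ij}$ equals $-3$, and all the other forms equal $\pm1$. This point is feasible unless $h_{ij}$ is one of $x_1,\dots,x_t$. We thus have $\binom n2-t$ feasible nonoptimal points.

Let $|g|$, where $g=\sum_ic_i\xi_i\neq0$, be a criterion of any equivalent problem. Put $\gamma=g(x^\emptyset)=\frac12\sum_ic_i$. Since $|g|$ is constant on the lexicographic set,
$$|\gamma-2c_i|=|g(x^{\{i\}})|=|\gamma|,\qquad i\in N_n.$$
Hence $c_i\in\{0,\gamma\}$ and $\gamma\ne0$. As $\sum_ic_i=2\gamma$, exactly two coefficients are nonzero. So $g$ is a multiple of some $h_{ij}$.

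By (5), only $|h_{ij}|$ distinguishes $x^{\{i,j\}}$ from the optimum $x^\emptyset$. Each of the $\binom n2-t$ nonoptimal points therefore needs its own criterion.

Theorem 1 is proved. ■

**Corollary 1.** *For $n\ge4$, the maximum of $\mu(X,C)$ over all finite $X\subset\mathbf Z^n$ and all matrices $C$ is $n(n-1)/2$.*

**Corollary 2.** *Let $n\ge3$ and $0\le p\le n$. A lexicographic problem with heterogeneous criteria $|A_ix+b_i|$ on a finite set $X\subset\{0,1\}^p\times\mathbf Z^{n-p}$ is equivalent to one with at most*
$$\binom{n+1}2-p-1$$
*such criteria. This bound is attained on $\{0,1\}^p\times\{-1,0,1,2\}^{n-p}$. In particular, the exact value for $X=\{0,1\}^n$ is $\binom n2-1$.*

*Proof.* The substitution $x\mapsto(1,2x_1-1,\dots,2x_n-1)$ identifies affine functions of $x$ with linear forms in $n+1$ variables. Apply Theorem 1 with $t=p+1$. Its extremal feasible set is centrally symmetric, and all criteria are even. Keeping only the half with first coordinate $1$ therefore does not change which problems are equivalent. ■

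## 4. Regularization in the original variables

**Theorem 2.** *For a problem $Z^m(C)$, $m\ge1$, the following statements are equivalent:*

(i) *$Z^m(C)$ is regularizable,*

(ii) *$\mu(X,C)=1$.*

*Proof.* (ii)⇒(i). Scalar problems are stable.

(i)⇒(ii). We may assume that $Z^m(C)$ itself is stable. Put $S=L^m(C)$. If $L_1^m(C)=S$, the first criterion suffices. If $0\in X$, then $S=\{x\in X:Cx=0\}$, and we use aggregation.

In the remaining case, take any $x\in L_1^m(C)\setminus S$. By (1), $s=px\in S$ for some $p\ne0$. The vector $f(s,C)=|p|f(x,C)$ is lexicographically smaller than $f(x,C)$. Hence $|p|<1$ and $f(s,C)\ne0$. From $|C_1s|=|C_1x|$ we get $C_1x=0$, so $L_1^m(C)=X\cap\ker C_1$.

Choose $k$ with $|C_ks|>0$. The same $k$ serves for every $x\in L_1^m(C)\setminus S$, because $f$ is constant on $S$, and
$$|C_kx|=|C_ks|/|p|>|C_ks|.$$
For large $K$, the minimizers of $|(KC_1+C_k)x|$ on $X$ are therefore exactly the points of $S$.

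Theorem 2 is proved. ■

**Corollary 3.** *None of the extremal problems of Theorem 1 is regularizable.*

When $X$ is given as a list and $C$ is an integer matrix, condition (1) can be checked in polynomial time. Regularizability is harder to recognize.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For a listed set $X\subset\mathbf Z^n$ and an integer matrix $C$, with $n$ part of the input, it is NP-hard to distinguish between the cases*
$$\mu(X,C)=1\qquad\text{and}\qquad\mu(X,C)>\max\Big\{1,(1-\varepsilon)\binom n2\Big\}.$$

*Proof.* We reduce from the following NP-complete problem (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Given a family of three-element subsets of a set $U$, decide whether some subset of $U$ meets each of them in exactly one element. We may assume that the triples cover $U$.

Index the coordinates by the disjoint union of $\{0\}$, $N_d$ and $U$, so that $n=1+d+|U|$. Choose $d\ge3$ of order $|U|/\varepsilon$ with $\binom d2>(1-\varepsilon)\binom n2$. Put
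$$s=(2-d)e_0+e_1+\dots+e_d.$$
Let $S$ consist of

- the point $s$;
- the points $s-4e_j$, one for each of the $n$ coordinates;
- the points $s+8(e_u+e_v+e_w-e_0)$, one for each given triple $\{u,v,w\}$.

Let $X$ consist of $S$ and the points $s^{ij}=s-4e_i-4e_j$, $1\le i<j\le d$. Take the criteria $|x_i+x_j|$, $1\le i<j\le d$. All of them equal $2$ on $X$, except that $|x_i+x_j|=6$ at $s^{ij}$. Thus $S$ is the lexicographic set.

Let $c\ne0$ be a row with $|cx|$ constant on $S$. The points $s-4e_j$ show that $cs\ne0$, so we normalize $cs=2$. Constancy on $S$ and this normalization are then equivalent to
$$c\in\{0,1\}^n,\qquad \sum_{i=1}^dc_i=2+(d-2)c_0,\qquad c_u+c_v+c_w=c_0\ \text{ for each triple}.$$

*Case 1:* the required subset of $U$ exists. Take its indicator vector on $U$, and put $c_0=c_1=\dots=c_d=1$. Then $|cx|=2$ on $S$ and $|cs^{ij}|=6$. Hence $\mu=1$.

*Case 2:* it does not exist. Then every such row has $c_0=0$, so $c$ vanishes on $U$ and $cx=x_i+x_j$ for some $1\le i<j\le d$. Each point $s^{ij}$ needs its own criterion. Hence $\mu=\binom d2$.

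Theorem 3 is proved. ■

**Corollary 4.** *Recognizing regularizable problems is NP-hard, even when $X$ is given as a list.*

## 5. Regularization with additional variables

We now allow free Boolean variables $u\in\{0,1\}^q$. Call the problem
$$|ax+a'u+a_0|\to\min,\qquad x\in X,\quad u\in\{0,1\}^q,\tag{6}$$
a *scalar extension* of $Z^m(C)$ if the projection of its optimal set to $X$ is $L^m(C)$. It is a scalar problem of the original kind on $X\times\{0,1\}^q\times\{1\}$, and hence is stable.

The idea of the next proof is to force all the normalized criteria to be odd integers. A single approximate test of the sum of their squares then forces all of them to equal $1$. The lattice step is close to an argument of Fiorini, Macchia and Pashkovich (2018, Section 6), who use $O(d\log d)$ generators for a lattice spanned by Boolean vectors in dimension $d$. Evaluating a quadratic form with one product per variable goes back to Glover (1975).

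**Theorem 4.** *There is an absolute constant $\kappa$ such that every problem $Z^m(C)$ on a finite set $X\subset\mathbf Z^n$, $n\ge2$, has a scalar extension with $q\le\kappa n\log n$. For each $n\ge 2$, some problems require $q\ge n-1$.*

*Proof. Upper bound.* We construct a system of linear equations in $x$ and $O(n\log n)$ Boolean unknowns. For $x\in X$, it will be solvable exactly when $x\in S=L^m(C)$. Aggregation then gives a problem (6) with optimal value $0$.

We use two standard devices.

- An integer unknown ranging over $H\ge2$ consecutive values can be written as an affine function of $\lceil\log_2H\rceil$ Boolean unknowns. Use the weights $1,2,4,\dots$, reducing the last one if necessary.
- For Boolean $\alpha,\beta$, the equation $\alpha+\beta=2\gamma+\delta$ has a unique Boolean solution $(\gamma,\delta)$, and in it $\gamma=\alpha\beta$.

Take $V$ and $g_1,\dots,g_k$ from Lemma 1 with $t=0$, and extend the forms to $\mathbf R^n$. Then $k\le n^2$. Include in the system linear equations expressing $x\in V$. If $k=0$, nothing more is needed.

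Otherwise write $w=w(x)=(g_1(x),\dots,g_k(x))$, $W=w(V)$ and $d=\dim W\le n$. The set $T=w(S)\subseteq\{\pm1\}^k$ spans $W$. It suffices to add equations that are solvable when $w\in T$ and that force $w\in\{\pm1\}^k$.

*Step 1: bounding the coordinates.* In a $k\times d$ basis matrix of $W$, choose a $d\times d$ minor of maximal absolute value. Renumber the coordinates so that it occupies the first $d$ rows. By Cramer's rule, on $W$ we have
$$w_i=\sum_{j=1}^da_{ij}w_j,\qquad|a_{ij}|\le1.$$
Impose
$$w_j=2u_j-1,\qquad u_j\in\{0,1\},\quad j\in N_d.\tag{7}$$
These equations are solvable for $w\in T$, and they force $|w_i|\le d$ for all $i$.

*Step 2: making the coordinates odd.* Choose in $T$ a basis $\tau^1,\dots,\tau^d$ of $W$ whose determinant on the first $d$ coordinates has maximal absolute value. By Cramer's rule, every point of $T$ has coefficients in $[-1,1]$ in this basis.

Let $\Lambda=W\cap\mathbf Z^k$, and let $\Lambda_0$ be the lattice generated by the $\tau^j$. Projection to the first $d$ coordinates embeds $\Lambda$ in $\mathbf Z^d$ and maps $\Lambda_0$ to a lattice of determinant at most $d!$. Hence $|\Lambda/\Lambda_0|\le d!$.

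A cyclic group of order $\nu\ge2$ is covered by the subset sums of $\lceil\log_2\nu\rceil\le2\log_2\nu$ of its elements. Decomposing $\Lambda/\Lambda_0$ into cyclic groups, we find $\ell\le2\log_2d!$ vectors $\lambda^1,\dots,\lambda^\ell\in\Lambda$ whose subset sums represent every coset. Reduce them modulo $\Lambda_0$ so that their coefficients in the basis $\tau^1,\dots,\tau^d$ lie in $[0,1)$. Impose

$$w=\tau^1+2\sum_{i=1}^{\ell}u_i'\lambda^i+2\sum_{j=1}^dz_j\tau^j,\qquad u'_i\in\{0,1\},\quad z_j\in\mathbf Z\cap[-\ell-1,1].\tag{8}$$

This forces every $w_i$ to be an odd integer. Conversely, if $w\in T$, then $(w-\tau^1)/2$ belongs to $\Lambda$ and has coefficients in $[-1,1]$. Subtracting a subset sum from the same coset leaves integer coefficients in $[-\ell-1,1]$. So (8) is solvable.

*Step 3: testing the sum of squares.* Put $K=kd^2$, and choose integers $R_{ij}$ with $|R_{ij}-Ka_{ij}|\le1$. Under (7) and (8), the numbers
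$$v_j=\sum_{i=1}^kR_{ij}w_i,\qquad j\in N_d,\tag{9}$$
are integers of absolute value at most $(K+1)kd$. Introduce them as bounded integer unknowns subject to (9). We have
$$\Big|\sum_{j=1}^dw_jv_j-K\sum_{i=1}^kw_i^2\Big|=\Big|\sum_{i=1}^kw_i\sum_{j=1}^d(R_{ij}-Ka_{ij})w_j\Big|\le kd^2=K.$$
Since the $w_i$ are odd, $\sum_iw_i^2$ equals $k$ if $w\in\{\pm1\}^k$ and is at least $k+8$ otherwise. Thus $w\in\{\pm1\}^k$ if and only if
$$\sum_{j=1}^d(2u_j-1)v_j=Kk+z\quad\text{for some }z\in\mathbf Z\cap[-K,K].\tag{10}$$
Equation (10) becomes linear after we introduce the products of each $u_j$ with the Boolean digits of $v_j$.

We have used $d+\ell$ Boolean unknowns, $2d+1$ integer unknowns with ranges polynomial in $n$, and $O(d\log n)$ products. This is $O(n\log n)$ Boolean unknowns in all.

*Lower bound.* Let $X=\{\pm1,\pm3\}^n$ and let $C$ be the identity matrix, so that $S=\{\pm1\}^n$. Let $\gamma$ be the optimal value of a scalar extension (6). Fix $u$ and a sign, and consider the points $x\in X$ with $ax+a'u+a_0=\pm\gamma$. All of them lie in $S$. If two distinct points $s,s'$ satisfied this equation, so would $2s-s'\in X\setminus S$. Hence there is at most one such point, and $2^{q+1}\ge2^n$.

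Theorem 4 is proved. ■

## 6. Conclusions

The worst-case number of criteria needed to define a lexicographic set is as follows.

| Criteria | Finite feasible set | Number of criteria |
|---|---|---|
| linear (known) | arbitrary | $1$ |
| $\lvert C_ix\rvert$, stable problem | $X\subset\mathbf Z^n$ | $1$ |
| $\lvert C_ix\rvert$ | $X\subset\mathbf Z^n$, $n=2,3$ | $\binom n2+1$ (Example 1) |
| $\lvert C_ix\rvert$ | $X\subset\mathbf Z^n$, $n\ge4$ | $\binom n2$ |
| $\lvert C_ix\rvert$ | $X=\{\pm1\}^n$, $n\ge4$ | $\binom n2-n$ |
| $\lvert A_ix+b_i\rvert$ | $X\subset\mathbf Z^n$, $n\ge3$ | $\binom{n+1}2-1$ |
| $\lvert A_ix+b_i\rvert$ | $X=\{0,1\}^n$, $n\ge3$ | $\binom n2-1$ |

Two related quantities are not determined exactly here. The bounds on the number of additional variables in Theorem 4 differ by a factor of order $\log n$. For homogeneous criteria on subsets of $\{0,1\}^n$, $n\ge4$, the worst-case number of criteria lies between $\binom n2-3$ and $\binom n2$ (Example 2).

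## 7. Examples

The first example shows that the restriction $n\ge4$ in Theorem 1 is necessary.

**Example 1.** For $n=2$, take the rows $(1,1)$ and $(1,-1)$, and
$$X=\{e_1,\ e_2,\ (2,1)^T,\ (2,-1)^T\}.$$
For $n=3$, take the four rows $(1,\pm1,\pm1)$, and let $X$ consist of $e_1,e_2,e_3$ and the transposes of these rows.

In both cases the lexicographic set is $\{e_1,\dots,e_n\}$. The entries of any row of an equivalent problem therefore have equal absolute values, so the row is a multiple of a given one. At each nonoptimal point exactly one given criterion equals $3$, a different one for each point, and the others equal $1$. Hence $\mu=2$ and $\mu=4$, respectively. By Lemma 1, these values are the largest possible.

The second example shows that Boolean problems with homogeneous criteria are almost extremal.

**Example 2.** Let $n\ge4$. In the lower-bound construction of Theorem 1, pass to the coordinates
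$$y_1=\tfrac12(\xi_1+\xi_2+\xi_3+\xi_4),\qquad y_j=\tfrac12(\xi_1-\xi_j)\quad(2\le j\le n).$$
At $x^I$ we have $y_1=1-|I\cap N_4|$ and $y_j=|I\cap\{j\}|-|I\cap\{1\}|$ for $j\ge2$. Omit the three two-element subsets of $\{2,3,4\}$. For every other $I$ with $|I|\le2$, the vector $y$ is Boolean if $1\notin I$, and $-y$ is Boolean if $1\in I$.

Let $X$ consist of these Boolean vectors, and keep the criteria $|h_{ij}|$. The argument following (5) applies unchanged and gives $\mu(X,C)\ge\binom n2-3$.
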